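\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sinc}{sinc}

\title{Asymptotically Sharp Lower Bounds on the Mixing Time of Reversible
Markov Chains in Terms of the $m$th Eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The $\epsilon$-mixing time of a uniformly ergodic, reversible Markov chain is at
least $\ln(2\epsilon)/\ln\rho$, where $\rho$ is the spectral radius. We ask how far
the constant $2\epsilon$ can be lowered if $\rho$ is replaced by the $m$th largest
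positive nontrivial eigenvalue. It can be lowered exactly when $\epsilon>1/(2m)$,
and a nontrivial bound exists exactly when $\epsilon<m/(m+1)$. For fixed
$\epsilon\in(0,1)$ and $m\to\infty$, the best constant is
$\epsilon+(1+o(1))\sqrt{\epsilon(1-\epsilon)/m}$. Among chains with nonnegative
spectrum and a fixed mixing time $n$ it is
$\epsilon+(1+o(1))\,\epsilon\sqrt{n(\epsilon^{-1/n}-1)/m}$, and letting $n\to\infty$
gives the answer for finite chains in continuous time. We also find the best
constant exactly for an infinite family of pairs $(m,\epsilon)$ that come from
generalized quadrangles.

\vspace{0.5cm}
\noindent\textbf{Keywords:} Markov chains, mixing time, eigenvalue multiplicity,
general state space, Gauss sums.
\end{abstract}

\vspace{0.5cm}

Let $T$ be the kernel of a uniformly ergodic Markov chain on a countably generated
space $\X$, reversible with respect to its stationary distribution $\pi$. With
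$\|\mu\|_{TV}=\sup_A|\mu(A)|$ and $\epsilon\in(0,1)$, put
$$\Delta_n\equiv\sup_{x\in\X}\|T^n(x,\cdot)-\pi\|_{TV},\qquad
\tau_\epsilon\equiv\min\{n\geq1:\Delta_n\leq\epsilon\}.$$
Let $\xi$ be the spectral measure of $T$ on the mean-zero functions in $L_2(\pi)$.
For $m\geq1$ define
\begin{align*}
\lambda_m&\equiv\sup\{c\geq0:\rank\xi(\{s:s>c\})\geq m\},\\
\rho_m&\equiv\sup\{c\geq0:\rank\xi(\{s:|s|>c\})\geq m\},
\end{align*}
where $\sup\emptyset=0$. On a finite space the $\lambda_m$ list the positive
nontrivial eigenvalues with multiplicity, and the $\rho_m$ list the moduli of all
nontrivial eigenvalues. In general $\lambda_m\leq\rho_m$, and $\rho_1$ is the
spectral radius $\rho<1$. Let $\Lambda_m(\epsilon)$ be the supremum of
$\lambda_m^{\tau_\epsilon}$ over all such chains. It is the smallest constant for
which
$$\tau_\epsilon\geq\frac{\ln\Lambda_m(\epsilon)}{\ln\lambda_m}
\qquad\text{whenever }\lambda_m>0.$$

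\citet{woodard} proved that $\tau_\epsilon\geq\ln(2\epsilon)/\ln\rho$ for
$\epsilon<\frac12$, extending a finite-state result of \citet{aldous}; see also
\citet{dyer} and, for finite nonreversible chains, \citet{montenegro}. Two-state
chains show that $2\epsilon$ cannot be improved if only $\rho$ is known. The
second-moment method \citep{diaconis,wilson} can exploit a multiple eigenvalue, but
it needs information about the eigenfunctions. The higher-order Cheeger
inequalities of \citet{lee} need only eigenvalues. On finite spaces they yield a
nontrivial bound for $\epsilon<m/(m+1)$, but not sharp constants. We know of no
earlier determination of $\Lambda_m(\epsilon)$ for $m\geq2$. Our first result gives
two bounds that hold for every $m$.

\begin{theorem}\label{Thm:Bounds}
Let $T$ be uniformly ergodic and reversible, and suppose that
$\Delta_n\leq\epsilon<1$ for some $n\geq1$.
\begin{enumerate}
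\item[(a)] $\displaystyle\sum_{m\geq1}(\rho_m^n-\epsilon)_+^2\leq\epsilon(1-\epsilon)$.
\item[(b)] If $\lambda_m>0$, then $\epsilon\geq F_m(\lambda_m^n)$, where
$$F_m(z)\equiv\frac{mz}{m+1+\sqrt{(m-1)(1-z)/z}},\qquad 0<z\leq1.$$
\end{enumerate}
\end{theorem}

\noindent Since $F_1(z)=z/2$, part (b) gives the constant $2\epsilon$ at $m=1$.
Part (a) gives
\begin{align}\label{Eqn:Simple}
\tau_\epsilon\geq
\frac{\ln\bigl(\epsilon+\sqrt{\epsilon(1-\epsilon)/m}\,\bigr)}{\ln\rho_m}
\qquad\text{whenever }\rho_m>0.
\end{align}
If $\rho>0$ and $\rho$ or $-\rho$ lies in the essential spectrum, we may let
$m\to\infty$, and the factor $2$ in Woodard's bound disappears. This limiting case
is close to known estimates of the essential spectral radius \citep{wu}.

Our main result finds the exact coefficient of $m^{-1/2}$. It depends on the mixing
time.

\begin{theorem}\label{Thm:Sharp}
Fix $\epsilon\in(0,1)$ and $n\geq1$. The supremum of $\lambda_m^n$ over uniformly
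ergodic, reversible chains with nonnegative spectrum and $\tau_\epsilon=n$ is
$$\epsilon+(1+o(1))\,\epsilon\sqrt{\frac{n(\epsilon^{-1/n}-1)}{m}}
\qquad\text{as }m\to\infty.$$
Random walks on finite abelian groups achieve this asymptotic value. If $n$ is odd,
the restriction on the spectrum can be dropped.
\end{theorem}

\begin{corollary}\label{Cor:Sharp}
Fix $\epsilon\in(0,1)$ and let $m\to\infty$.
\begin{enumerate}
\item[(a)] $\Lambda_m(\epsilon)=\epsilon+(1+o(1))\sqrt{\epsilon(1-\epsilon)/m}$.
\item[(b)] For an irreducible, reversible continuous-time chain with generator
$\mathcal L$ on a finite set of more than $m$ states, let $\gamma_m$ be the $m$th
smallest nonzero eigenvalue of $-\mathcal L$. Let $t_\epsilon$ be the first time at
which the worst-case distance to stationarity is at most $\epsilon$. Over all such
chains,
$$\inf\,t_\epsilon\gamma_m=\ln(1/\epsilon)-(1+o(1))\sqrt{\frac{\ln(1/\epsilon)}{m}}.$$
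\end{enumerate}
\end{corollary}

\noindent Thus the loss of $\ln2$ in the classical bound
$t_\epsilon\gamma_1\geq\ln(1/\epsilon)-\ln2$ shrinks asymptotically to
$\sqrt{\ln(1/\epsilon)/m}$, and no further. For finite $m$,
Theorem~\ref{Thm:Bounds} is exact in the following cases.

\begin{theorem}\label{Thm:Exact}
Let $m\geq1$ and $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] $\Lambda_m(\epsilon)\leq2\epsilon$, with equality if and only if
$\epsilon\leq1/(2m)$.
\item[(b)] $\Lambda_m(\epsilon)<1$ if and only if $\epsilon<m/(m+1)$.
\item[(c)] If $q$ is a prime power, $m=q(q^2-q+1)$ and
$\epsilon=\frac{q(q^2+1)}{(q+1)(q^3+1)}$, then
$\Lambda_m(\epsilon)=\frac{q^2+1}{q^3+1}$.
\end{enumerate}
\end{theorem}

\noindent The examples for Theorem~\ref{Thm:Exact} have $\tau_\epsilon=1$. We do not
determine $\Lambda_m(\epsilon)$ exactly at the remaining pairs. Nor do we determine
the coefficient in Theorem~\ref{Thm:Sharp} when $n$ is even and negative spectrum is
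allowed.

The nearest results in method concern the $m$th eigenvalue of a dense graph.
\citet{nikiforov} bounds it by a sum of squares, as we do in
Theorem~\ref{Thm:Bounds}(a), and proves asymptotic sharpness with graphs of density
near $\frac12$. \citet{stw} improve his bound using projection constants. These
problems correspond to $n=1$ and $\epsilon=\frac12$ here.
Theorem~\ref{Thm:Bounds}(b) adapts the polynomial method of \citet{dgs}, with
vectors of unequal length treated as by \citet{dl}. The cubic inequality behind it
is the Krein condition, which is known to be tight for the quadrangles that we use
\citep{cgs}. Our construction for Theorem~\ref{Thm:Sharp} uses quadratic phases, an
established device for flattening a Fourier transform \citep{kahane,bb}. Binary
sequences whose transforms are asymptotically flat in mean square have also been
announced recently by OpenAI, as reported by \citet{du}. Those results control the
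modulus of the transform, whereas we must also control its sign.

Below, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(\pi)$, and a dot
denotes the Euclidean inner product. Integrals written without a measure are with
respect to $\pi$ or $\pi\times\pi$.

\begin{proof}[Proof of Theorem~\ref{Thm:Bounds}]
We show at the end of the proof that there is a symmetric measurable function
$B:\X^2\to[0,1]$ with
\begin{align}\label{Eqn:B}
\begin{split}
&\pi(dx)T^n(x,dy)\geq B(x,y)\pi(dx)\pi(dy),\\
&b(x)\equiv\int B(x,y)\pi(dy)\geq1-\epsilon\quad\text{a.e.}
\end{split}
\end{align}
It follows that for real $f\in L_2(\pi)$ and either sign,
\begin{align}\label{Eqn:Form}
\|f\|^2\mp\langle f,T^nf\rangle\geq\frac12\iint B(x,y)\,(f(x)\mp f(y))^2.
\end{align}

For (a), let $J$ be the self-adjoint operator with kernel $B(x,y)/\sqrt{b(x)b(y)}$.
Its squared Hilbert--Schmidt norm is at most
$$\frac1{1-\epsilon}\iint\frac{B(x,y)}{b(x)}=\frac1{1-\epsilon}.$$
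With $g=\sqrt b\,f$, the right side of (\ref{Eqn:Form}) is
$\|g\|^2\mp\langle g,Jg\rangle$. Let $c\in(\epsilon,1]$, and let $f$ lie in the
spectral subspace of $\pm T^n$ for $[c,1]$. The left side of (\ref{Eqn:Form}) is
then at most $(1-c)\|g\|^2/(1-\epsilon)$, so
$$\pm\langle g,Jg\rangle\geq\frac{c-\epsilon}{1-\epsilon}\,\|g\|^2.$$
By the min-max principle, the dimension of that subspace is at most the number of
eigenvalues of $\pm J$ that are at least $(c-\epsilon)/(1-\epsilon)$. Hence the
spectrum of $\pm T^n$ in $(\epsilon,1]$ consists of isolated eigenvalues of finite
multiplicity. The $j$th largest of them exceeds $\epsilon$ by at most $1-\epsilon$
times the $j$th largest eigenvalue of $\pm J$. Summing squares over $j$ and both
signs, and counting the constant eigenfunction separately, we get
$$(1-\epsilon)^2+\sum_{m\geq1}(\rho_m^n-\epsilon)_+^2\leq1-\epsilon,$$
which is (a).

For (b), by continuity it suffices to show that $\epsilon\geq F_m(z)$ for
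$0<z<\lambda_m^n$. Choose real orthonormal mean-zero functions $f_1,\dots,f_m$ with
$\langle f_j,T^nf_j\rangle\geq z$. Write $u=(f_1,\dots,f_m)=rv$, where $r=|u|$ and
$v$ is a unit vector, fixed arbitrarily where $r=0$. On $\X^2$ put $W=1-B$ and
$$t=v(x)\cdot v(y),\qquad S=\tfrac12\bigl(r(x)^2+r(y)^2\bigr),\qquad
S'=r(x)r(y)\leq S.$$
We have $\int u=0$, and $\int(v_0\cdot u)^2=1$ for every unit vector $v_0$. Therefore
\begin{align}\label{Eqn:Moments}
\begin{split}
&\iint S=m,\qquad\iint S't=0,\qquad\iint S't^2\leq\iint St^2=1,\\
&\iint S't^3=\Bigl|\int r\,v\otimes v\otimes v\Bigr|^2\geq0.
\end{split}
\end{align}
Summing (\ref{Eqn:Form}) over the $f_j$ gives $m-mz\geq\iint B(S-S't)$. Together
with (\ref{Eqn:B}) this yields
\begin{align}\label{Eqn:W}
mz\leq\iint W(S-S't),\qquad\iint WS\leq m\epsilon.
\end{align}
In particular $z\leq2\epsilon$, which settles $m=1$. For $m\geq2$ set
$$w=\sqrt{\frac{(m-1)(1-z)}{z}},\qquad\theta=\frac{1+w}{m},\qquad
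\kappa=\frac{m-1}{mw}-\frac1m.$$
Then $\theta+\kappa>0$ and $1+2\kappa>0$. Also
\begin{align}\label{Eqn:Identity}
m\kappa^2+2\kappa+1=mz(\theta+\kappa)^2,
\end{align}
since both sides equal $(m-1)(m-1+w^2)/(mw^2)$.

Let $k-Ls$ be the tangent line at $s=-\theta$ to the cubic
$\varphi(s)=(s-\kappa)^2(1-s)$. Direct calculation gives
\begin{gather*}
L=(\theta+\kappa)^2+2(\theta+\kappa)(1+\theta),\qquad
L-k=2(\theta+\kappa)(1+\theta)^2,\\
\varphi(s)-(k-Ls)=(s+\theta)^2(1+2\theta+2\kappa-s)\geq0\qquad(s\leq1).
\end{gather*}
Using the last inequality at $s=t$ and at $s=0$, we get
$kS-LS't\leq S'\varphi(t)+(S-S')\varphi(0)$. The right side is nonnegative and
$0\leq W\leq1$, so
$$W(kS-LS't)\leq\kappa^2S-(\kappa^2+2\kappa)S't+(1+2\kappa)S't^2-S't^3.$$
By (\ref{Eqn:Moments}) and (\ref{Eqn:Identity}), the integral of the right side is
at most $mz(\theta+\kappa)^2$. Now (\ref{Eqn:W}) gives
$$Lmz\leq(L-k)m\epsilon+mz(\theta+\kappa)^2.$$
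This simplifies to $z\leq(1+\theta)\epsilon$, that is, $\epsilon\geq F_m(z)$.

It remains to construct $B$. The measure $\pi(dx)T^n(x,dy)$ is symmetric, so its
absolutely continuous part with respect to $\pi\times\pi$ has a symmetric density
$p$. Its singular part is carried by a null set $N$. Let $B=\min(p,1)$, and let
$H_x$ be the section at $x$ of $\{p\leq1\}\setminus N$. For every measurable $A$,
$$\int_A(1-b)=\int_A\bigl[\pi(H_x)-T^n(x,H_x)\bigr]\pi(dx)\leq\epsilon\,\pi(A),$$
which proves (\ref{Eqn:B}).
\end{proof}

\begin{proof}[Proof of the upper estimate in Theorem~\ref{Thm:Sharp}]
Put $a=\epsilon^{1/n}$ and
$$D(s)\equiv\frac{s^n-a^n}{s-a}=\sum_{i=0}^{n-1}a^{n-1-i}s^i.$$
If the spectrum of $T$ is nonnegative, or if $n$ is odd, then $D$ is bounded below
on that spectrum by a positive constant depending only on $n$ and $\epsilon$. This
is our only use of either assumption.

Take any sequence of such chains, indexed by values $m\to\infty$, with
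$\Delta_n\leq\epsilon$ and $\lambda_m>a$. By the preceding proof,
$\lambda_1,\dots,\lambda_m$ are eigenvalues. Let $f_1,\dots,f_m$ be corresponding
real orthonormal eigenfunctions, and define $u,r,v$ as before. Set
$$\bar u=u/\sqrt m,\qquad\bar r=r/\sqrt m,\qquad d(x,y)=|\bar u(x)-\bar u(y)|,$$
so that $\|\bar r\|=1$. We also write $B$ for the kernel $B(x,y)\pi(dy)$, and we put
$R=T^n-B$. By (\ref{Eqn:B}) and countable generation, $R$ is a nonnegative
reversible kernel with $R1\leq\epsilon$, apart from a null set that we ignore. For
complex or vector-valued $g$ let
\begin{align*}
\mathcal E(g)&\equiv\langle g,(\epsilon-R)g\rangle\\
&=\int(\epsilon-R1)|g|^2+\frac12\iint|g(x)-g(y)|^2\,\pi(dx)R(x,dy)\geq0.
\end{align*}
Bessel's inequality gives $|Bu|\leq1$ pointwise, so
$I\equiv\int\bar u\cdot Bu\leq1$. Since $\epsilon-R=B-(T^n-\epsilon)$,
\begin{align}\label{Eqn:Energy}
\mathcal E(\bar u)+\frac1m\sum_{j=1}^m(\lambda_j^n-\epsilon)
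=\frac{I}{\sqrt m}\leq\frac1{\sqrt m}.
\end{align}
Thus $\sqrt m\,(\lambda_m^n-\epsilon)\leq I$. Because
$D(a)\,\epsilon(1-a)=\epsilon^2n(\epsilon^{-1/n}-1)$, it is enough to prove that
\begin{align}\label{Eqn:Goal}
I\leq\sqrt{D(a)\,\epsilon(1-a)}+o(1).
\end{align}

Call a sequence of functions $g$ \emph{negligible} if it is bounded uniformly in $x$
and $m$, and $\int|g|\,\bar r\to0$. By the Cauchy--Schwarz inequality, $|g|^{1/2}$
is then negligible too. For signed kernels, write $X\approx Y$ if the row variation
$|X-Y|1$ is negligible. This relation is preserved by right multiplication by
kernels of uniformly bounded row variation. We will construct a Markov kernel $C$
and a nonnegative kernel $K$ such that
\begin{align}\label{Eqn:Structure}
K\approx C(T-a),\qquad C(T^n-\epsilon)\approx CB,\qquad
\int\bar u\cdot CBu=I+o(1).
\end{align}

First we deduce (\ref{Eqn:Goal}) from (\ref{Eqn:Structure}). We have
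$KD(T)\approx CB$. Row by row, $a^{n-1}K\leq KD(T)$ and $CB\leq\pi$. Let
$A(x,\cdot)$ be the minimum of the measures $K(x,\cdot)$ and $a^{1-n}\pi$. Then
$$0\leq K-A\leq a^{1-n}\bigl(KD(T)-CB\bigr)_+,$$
so $A\approx K$ and $AD(T)\approx CB$. Let $A_x$ and $B'_x$ be jointly measurable
densities of $A(x,\cdot)$ and $CB(x,\cdot)$. By reversibility, $AD(T)(x,\cdot)$ has
density $D(T)A_x$. All these densities are uniformly bounded, so
$\delta(x)\equiv\|D(T)A_x-B'_x\|$ is negligible. Since $D(T)$ is positive
semidefinite, $A_x\geq0$ and $B'_x\leq1$,
\begin{align*}
D(1)\langle A_x,1\rangle^2+\sum_{j=1}^mD(\lambda_j)\langle A_x,f_j\rangle^2
&\leq\langle A_x,D(T)A_x\rangle\\
&\leq\langle A_x,1\rangle+a^{1-n}\delta(x).
\end{align*}
The function $\langle A_x,1\rangle-(1-a)$ is negligible because $A\approx C(T-a)$.
Also $D(1)(1-a)=1-\epsilon$. Hence, for some negligible $\delta'\geq0$,
$$\sum_{j=1}^mD(\lambda_j)\langle A_x,f_j\rangle^2\leq\epsilon(1-a)+\delta'(x).$$
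Let $H=(m^{-1}\sum_jD(\lambda_j)f_j^2)^{1/2}\leq\sqrt n\,\bar r$. The Bessel and
Cauchy--Schwarz inequalities give
$$(\bar u\cdot CBu)(x)=\frac1{\sqrt m}\sum_{j=1}^mf_j(x)\langle B'_x,f_j\rangle
\leq\bar r(x)\delta(x)+H(x)\sqrt{\epsilon(1-a)+\delta'(x)}.$$
On integrating we obtain $I\leq\|H\|\sqrt{\epsilon(1-a)}+o(1)$. By
(\ref{Eqn:Energy}), $m^{-1}\sum_j|\lambda_j-a|\to0$. So
$\|H\|^2=m^{-1}\sum_jD(\lambda_j)\to D(a)$, and (\ref{Eqn:Goal}) follows.

To prove (\ref{Eqn:Structure}), we isolate the moves of $T$ that are short in the
distance $d$. Let
$$\ell=m^{-1/8},\qquad\nu(x,y)=\exp\Bigl(-\frac{d(x,y)^2}{2\ell^2}\Bigr),\qquad
U(x,dy)=\nu(x,y)T(x,dy).$$
The kernel $U$ is reversible, with $0<U1\leq1$. Since $d(x,y)\nu(x,y)\leq\ell$,
\begin{align}\label{Eqn:Short}
\int d(x,y)\,U(x,dy)\leq\ell.
\end{align}
In particular $U\bar r\leq\bar r+\ell$. Thus
$\int\bar r\,U|g|\leq\int|g|(\bar r+\ell)$, and $U$ maps negligible functions to
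negligible functions. We will also use the bounds
\begin{align}\label{Eqn:Spread}
\bar r(x)\leq d(x,y)+|v(x)\cdot\bar u(y)|,\qquad
\iint|v(x)\cdot\bar u(y)|\leq m^{-1/2}.
\end{align}

We claim that $U1-a$ is negligible. Let $Z$ be a standard Gaussian vector in $\R^m$,
and put
$$\chi=\min(\bar r,1),\qquad\eta=\exp(iZ\cdot\bar u/\ell),\qquad g=\chi\eta.$$
Then $\E[\eta(y)/\eta(x)]=\nu(x,y)$ and $|g|\leq\bar r$. Moreover
\begin{align*}
\E|g(x)-g(y)|^2&=(\chi(x)-\chi(y))^2+2\chi(x)\chi(y)(1-\nu(x,y))\\
&\leq(1+\ell^{-2})\,d(x,y)^2.
\end{align*}
The spectrum of $\epsilon-R$ lies in $[0,2]$, so (\ref{Eqn:Energy}) gives
$$\E\|(\epsilon-R)g\|^2\leq2\,\E\,\mathcal E(g)\leq2(1+\ell^{-2})m^{-1/2}\to0.$$
By (\ref{Eqn:Spread}), for every $x$,
$$\E|Bg(x)|^2\leq\iint\bar r(y)\nu(y,y')\leq\ell+m^{-1/2}\to0.$$
Hence $\E\|(T^n-\epsilon)g\|^2\to0$. The inverse of $D(T)$ is uniformly bounded, so
$\E\|(T-a)g\|^2\to0$. Since $U\chi-a\chi=\E[\eta^{-1}(T-a)g]$, we get
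$\|U\chi-a\chi\|\to0$. By (\ref{Eqn:Short}), $|U\chi-\chi\,U1|\leq\ell$, and
therefore $\|\chi(U1-a)\|\to0$. The claim follows from the Cauchy--Schwarz
inequality, because $\bar r=\chi\max(\bar r,1)$ and $\|\max(\bar r,1)\|\leq\sqrt2$.

Next we show that $U^n\approx R$. By (\ref{Eqn:Short}) and the triangle inequality,
$\int d(x,y)U^n(x,dy)\leq n\ell$. Also $U^n\leq T^n\leq R+\pi$ row by row. Splitting
according to whether $d(x,y)>\sqrt\ell$, we find
$$(U^n-R)_+(x,\X)\leq n\sqrt\ell+\pi\{y:d(x,y)\leq\sqrt\ell\}.$$
The right side is negligible by (\ref{Eqn:Spread}). So is
$U^n1-\epsilon=D(U)(U1-a)$. Since
$$|U^n-R|1=2(U^n-R)_+1+R1-U^n1\leq2(U^n-R)_+1+\epsilon-U^n1,$$
we conclude that $U^n\approx R$.

Let $V(x,dy)=U(x,dy)/U1(x)$. This is a Markov kernel with $U\approx aV$, so it too
maps negligible functions to negligible functions. Left multiplication by $U$ or $V$
therefore preserves $\approx$. By induction $U^n\approx\epsilon V^n$, and so
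\begin{align}\label{Eqn:V}
T-aV\approx T-U\geq0,\qquad T^n-\epsilon V^n\approx B.
\end{align}
By (\ref{Eqn:Short}), $|U\bar u-a\bar u|\leq\ell+\bar r\,|U1-a|$. Hence, uniformly
over functions $f:\X\to\R^m$ with $|f|\leq1$,
\begin{align}\label{Eqn:Invariant}
a\int\bar u\cdot Vf=\int\bar u\cdot Uf+o(1)=\int U\bar u\cdot f+o(1)
=a\int\bar u\cdot f+o(1).
\end{align}
Finally set $C=M^{-1}\sum_{j=0}^{M-1}V^j$ and $K=C(T-U)\geq0$. For each fixed $M$,
(\ref{Eqn:V}) and (\ref{Eqn:Invariant}) give
$$K\approx C(T-aV),\qquad C(T^n-\epsilon V^n)\approx CB,\qquad
\int\bar u\cdot CBu=I+o(1).$$
The row variations here are bounded independently of $M$. By a diagonal argument,
the three relations persist if $M\to\infty$ slowly enough with $m$. Then
$|CV^j-C|1\leq2j/M\to0$ for $j=1$ and $j=n$, which gives (\ref{Eqn:Structure}).
\end{proof}

\begin{proof}[Proof of the lower estimate in Theorem~\ref{Thm:Sharp}]
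On a finite abelian group $G$ we use the uniform distribution to normalize norms and
Fourier coefficients $\hat h(\zeta)$. We will show the following. Fix
$\alpha,\beta>0$ and $0<\sigma<\sqrt{\alpha\beta}$. For all large $m$ there are a
finite abelian group $G$ and an even function $h:G\to[-\alpha,\beta]$ with
\begin{align}\label{Eqn:Flat}
\hat h(0)=0,\qquad\max|\hat h|=O(m^{-1/2}),\qquad
\#\{\zeta:\hat h(\zeta)\geq\sigma m^{-1/2}\}\geq m.
\end{align}
Implied constants may depend on everything except $m$.

Granting this, take $a=\epsilon^{1/n}$, $\alpha=1-a$ and $\beta<a/n$. With
$a_m=a-m^{-3/4}$, define
$$T(x,y)=a_m\one_{\{x=y\}}+\frac{1-a_m+h(y-x)}{|G|}.$$
For large $m$ this is a symmetric stochastic matrix, and its nontrivial eigenvalues
$a_m+\hat h(\zeta)$ lie in $(0,1)$. Comparing Fourier coefficients gives
$$T^n(0,y)-\frac1{|G|}=a_m^n\one_{\{y=0\}}
+\frac{-a_m^n+na_m^{n-1}h(y)+h_2(y)}{|G|},$$
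where $\hat h_2=\sum_{j=2}^n\binom nja_m^{n-j}\hat h^j$. Parseval's identity gives
$\|h_2\|^2=O(\max|\hat h|^2\|h\|^2)=O(1/m)$. Put
$\delta=\frac12a^{n-1}(a-n\beta)>0$. For large $m$ we have
$-a_m^n+na_m^{n-1}h\leq-\delta$. Since $(s-\delta)_+\leq s^2/(4\delta)$, summing
positive parts gives
\begin{align}\label{Eqn:Distance}
\Delta_n\leq a_m^n+\frac{\|h_2\|^2}{4\delta}
\leq\epsilon-a^{n-1}m^{-3/4}+O(1/m)\leq\epsilon.
\end{align}
For $1\leq j<n$ and large $m$ we have $\Delta_j\geq a_m^j-1/m>\epsilon$, because
$|G|\geq m$. Thus $\tau_\epsilon=n$, while
$$\lambda_m^n\geq(a_m+\sigma m^{-1/2})^n=\epsilon+(na^{n-1}\sigma+o(1))\,m^{-1/2}.$$
As $\beta\uparrow a/n$ and $\sigma\uparrow\sqrt{\alpha\beta}$, the coefficient
$na^{n-1}\sigma$ tends to $\epsilon\sqrt{n(\epsilon^{-1/n}-1)}$, as required.

We prove (\ref{Eqn:Flat}) by sampling a fixed trigonometric polynomial along
quadratic phases. Let $e(\cdot)$ be the standard character of $\R/\Z$, and let
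$\sinc(s)=\int_{-1/2}^{1/2}e(sy)\,dy$. Call an integer vector \emph{primitive} if its
entries have greatest common divisor one.

Let $\phi_0$ equal $\beta$ on the centered arc of $\R/\Z$ of length
$\alpha/(\alpha+\beta)$, and $-\alpha$ elsewhere. It has mean zero and mean square
$\alpha\beta$. For $d\geq2$ the same is true of
$$\Phi(y)=\phi_0\bigl(y_1+\sqrt2\,(y_2+\dots+y_d)\bigr),\qquad
y\in[-\tfrac12,\tfrac12)^d,$$
which is even almost everywhere on the torus. Its Fourier coefficient at $l\in\Z^d$
is $\hat\phi_0(l_1)\prod_{i\geq2}\sinc(\sqrt2\,l_1-l_i)$. A vector with an entry
equal to one is primitive, and $\sum_{j\in\Z}\sinc^2(s-j)=1$. So the squared
coefficients at nonprimitive vectors sum to at most
$$\sum_{j\neq0}\hat\phi_0(j)^2\bigl(1-\sinc^2(\sqrt2\,j-1)\bigr)^{d-1}.$$
This tends to zero as $d\to\infty$ by dominated convergence, since $\sinc$ vanishes
only at integers.

Fix $\sigma<\sigma'<\sqrt{\alpha\beta}$. Take $d$ large, take a Fej\'er mean of
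$\Phi$ of high order, and multiply it by a constant slightly less than one. We
obtain an even real polynomial
$$\phi(y)=\sum_{l\in\Omega}c_l\,e(l\cdot y),\qquad-\alpha<\phi<\beta.$$
Here $\Omega\subset\Z^d\setminus\{0\}$ is finite, and the coefficients $c_l=c_{-l}$
are real and nonzero. If $\pm b_1,\dots,\pm b_k$ are the primitive members of
$\Omega$, then
\begin{align}\label{Eqn:Mass}
2\sum_{i=1}^kc_{b_i}^2>\sigma'^2.
\end{align}
By adding a small cosine of suitable sign at a new primitive frequency, we may also
assume that $k\geq2$ and $\prod_ic_{b_i}>0$. No two of the $b_i$ are parallel. For
each $j$ choose $g_j\in\Z^d$ such that, for $l\in\Omega$, we have $g_j\cdot l=0$
exactly when $l$ is parallel to $b_j$. This is possible because the rational space
$b_j^\perp$ is not a finite union of proper subspaces. None of these choices depends
on $m$.

Now let $p$ be an odd prime, and let $\vartheta\in\F_p^*$ have Legendre symbol
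$\varsigma\in\{-1,1\}$. For $x=(x_0,x_1,x_2)\in\F_p^3$ with $x_0\neq0$, put
$\omega(x)=(x_1^2-\vartheta x_2^2)/x_0$. For $c\in\F_p$ let
$\psi_c(x)=e(c\,\omega(x)/p)$ if $x_0\neq0$, and $\psi_c(x)=0$ otherwise. Write
$Q(\zeta)=(\zeta_2^2/\vartheta-\zeta_1^2)/4$. For $c,x_0\neq0$, completing squares
and evaluating the two quadratic Gauss sums gives
$$\sum_{x_1,x_2}\psi_c(x)\,e\Bigl(-\frac{\zeta_1x_1+\zeta_2x_2}{p}\Bigr)
=\varsigma p\;e\Bigl(\frac{x_0c^{-1}Q(\zeta)}{p}\Bigr).$$
Taking the transform in $x_0$ as well, and treating $c=0$ directly, we obtain
\begin{align}\label{Eqn:Gauss}
\begin{split}
\hat\psi_c(\zeta)&=\frac{\varsigma}{p}
\Bigl(\one_{\{Q(\zeta)=c\zeta_0\}}-\frac1p\Bigr)\qquad(c\neq0),\\
\hat\psi_0(\zeta)&=\one_{\{\zeta_1=\zeta_2=0\}}
\Bigl(\one_{\{\zeta_0=0\}}-\frac1p\Bigr).
\end{split}
\end{align}
Let $\Gamma_0=\{0\}$, and let $\Gamma_c=\{\zeta:Q(\zeta)=c\zeta_0\neq0\}$ for
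$c\neq0$. These sets are pairwise disjoint, and $p^2-2p\leq|\Gamma_c|\leq p^2$ for
$c\neq0$.

Given $m$, define $P>0$ by
$$P^{1-k}\prod_{j=1}^kc_{b_j}=\sigma'm^{-1/2}.$$
Then $P\to\infty$ with $m$. Let $p_j$ be the least prime exceeding $P/|c_{b_j}|$,
and let $\varsigma_j$ be the sign of $c_{b_j}$. The prime number theorem gives
$\varsigma_j/p_j\sim c_{b_j}/P$. A superscript $(j)$ will mark the objects built
from $p_j$ and $\varsigma_j$. For large $m$, distinct integers among $0$ and the
$g_j\cdot l$, $l\in\Omega$, remain distinct modulo $p_j$. On
$G=\prod_j\F_{p_j}^3$ define
$$h_0(x)=\sum_{l\in\Omega}c_l\prod_{j=1}^k\psi^{(j)}_{g_j\cdot l}(x^{(j)}).$$
If some $x^{(j)}_0$ vanishes, then $h_0(x)=0$. Otherwise
$h_0(x)=\phi\bigl(\sum_j\omega^{(j)}(x^{(j)})\,g_j/p_j\bigr)$. Hence $h_0$ takes
values in a fixed compact subset of $(-\alpha,\beta)$. It is even because $\phi$ is
even and each $\omega^{(j)}$ is odd. Its transform is
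\begin{align}\label{Eqn:Transform}
\hat h_0(\zeta)=\sum_{l\in\Omega}c_l\prod_{j=1}^k
\hat\psi^{(j)}_{g_j\cdot l}(\zeta^{(j)}).
\end{align}
For each $l$, at most one of the integers $g_j\cdot l$ vanishes. So
(\ref{Eqn:Gauss}) gives $\max|\hat h_0|=O(P^{1-k})=O(m^{-1/2})$.

Let $b=\pm b_i$, and let $\zeta$ belong to
$\Gamma(b)\equiv\prod_j\Gamma^{(j)}_{g_j\cdot b}$. The term $l=b$ of
(\ref{Eqn:Transform}) equals
$$(1+o(1))\,c_{b_i}\prod_{j\neq i}\frac{\varsigma_j}{p_j}=(1+o(1))\,\sigma'm^{-1/2}.$$
Every other term is $O(P^{-k})=o(m^{-1/2})$, as (\ref{Eqn:Gauss}) shows in each of
three cases.
\begin{itemize}
\item If $l$ is parallel to no $b_j$, all $k$ factors are $O(1/P)$.
\item If $l$ is parallel to $b_j$ with $j\neq i$, the $j$th factor is zero, because
$Q^{(j)}(\zeta^{(j)})\neq0$.
\item If $l\neq b$ is parallel to $b_i$, then $g_j\cdot l\notin\{0,g_j\cdot b\}$ for
all $j\neq i$. These $k-1$ factors are $O(P^{-2})$, and $2(k-1)\geq k$.
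\end{itemize}
Thus $\hat h_0\geq\sigma m^{-1/2}$ on every $\Gamma(b)$ when $m$ is large. The $2k$
sets $\Gamma(b)$ are disjoint and do not contain $0$, and
$$|\Gamma(\pm b_i)|\sim\prod_{j\neq i}p_j^2\sim\frac{c_{b_i}^2\,m}{\sigma'^2}.$$
By (\ref{Eqn:Mass}) their union eventually has at least $m$ elements. Since
$\hat h_0(0)\to0$, the function $h=h_0-\hat h_0(0)$ takes values in
$[-\alpha,\beta]$ for large $m$, and it satisfies (\ref{Eqn:Flat}).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:Sharp}]
Part (a) follows from (\ref{Eqn:Simple}) and the case $n=1$ of
Theorem~\ref{Thm:Sharp}.

For (b), note that $t_\epsilon>0$ once $m/(m+1)>\epsilon$. The kernel
$\exp(t_\epsilon\mathcal L/n)$ then has nonnegative spectrum and mixing time $n$.
Theorem~\ref{Thm:Sharp} gives
$$\limsup_{m\to\infty}\sqrt m\,\bigl(\epsilon^{-1}\sup e^{-t_\epsilon\gamma_m}-1\bigr)
\leq\sqrt{n(\epsilon^{-1/n}-1)}.$$
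The right side tends to $\sqrt{\ln(1/\epsilon)}$ as $n\to\infty$. Taking logarithms
gives the lower bound on $\inf t_\epsilon\gamma_m$.

For the reverse bound, take $h$ as in (\ref{Eqn:Flat}) with $\alpha=\ln(1/\epsilon)$
and $\beta<1$. Let $\alpha_m=\alpha+m^{-3/4}$, and let the chain jump from $x$ to
$y$ at rate $(\alpha_m+h(y-x))/|G|$. The nonzero eigenvalues of $-\mathcal L$ are
$\alpha_m-\hat h(\zeta)$, $\zeta\neq0$. With $\hat h_2=e^{\hat h}-1-\hat h$ we have
$$e^{\mathcal L}(0,y)-\frac1{|G|}
=e^{-\alpha_m}\Bigl(\one_{\{y=0\}}+\frac{h(y)+h_2(y)-1}{|G|}\Bigr).$$
As in (\ref{Eqn:Distance}), the distance to stationarity at time one is at most
$e^{-\alpha_m}(1+O(1/m))\leq\epsilon$ for large $m$. Hence
$t_\epsilon\gamma_m\leq\alpha_m-\sigma m^{-1/2}$. Now let $\beta\uparrow1$ and
$\sigma\uparrow\sqrt{\alpha\beta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Exact}]
Any symmetric stochastic matrix $T$ with $\Delta_1\leq\epsilon$ shows that
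$\Lambda_m(\epsilon)\geq\lambda_m$, even if it is not ergodic. Indeed, for
$\delta\in(0,1)$ the kernel $(1-\delta)T+\delta\pi$ is uniformly ergodic, and it
multiplies both $\Delta_1$ and $\lambda_m$ by $1-\delta$. We also use that $F_m$ is
continuous and strictly increasing.

The bound in (a) follows from Theorem~\ref{Thm:Bounds}(b) and
$\lambda_m\leq\lambda_1$. For $\epsilon\leq1/(2m)$, take the states
$\pm1,\dots,\pm m$ and
$$T(x,y)=\frac1{2m}+\epsilon\one_{\{y=x\}}-\epsilon\one_{\{y=-x\}}.$$
Then $\Delta_1=\epsilon$, and all odd functions have eigenvalue $2\epsilon$.
Conversely, equality in (a) forces $2\epsilon\leq1$ and $F_m(2\epsilon)\leq\epsilon$.
For $m\geq2$ the second condition rearranges to $2\epsilon\leq1/m$.

If $\epsilon<m/(m+1)$, then $\epsilon+\sqrt{\epsilon(1-\epsilon)/m}<1$, so
$\Lambda_m(\epsilon)<1$ by Theorem~\ref{Thm:Bounds}(a). Otherwise the identity
matrix on $m+1$ states gives $\Lambda_m(\epsilon)=1$. This proves (b).

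For (c), there is a generalized quadrangle of order $(q,q^2)$. Its collinearity
graph has $N=(q+1)(q^3+1)$ vertices, is regular of degree $k=q(q^2+1)$, and has the
eigenvalue $-(q^2+1)$ with multiplicity $m=q(q^2-q+1)$
\citep[Sections 1.2 and 3.1]{payne}. If $A$ is its adjacency matrix, let
$$T(x,y)=\frac{1+k\one_{\{x=y\}}-A(x,y)}{N}.$$
Then $\Delta_1=k/N=\epsilon$ and
$\lambda_m\geq z\equiv(k+q^2+1)/N=(q^2+1)/(q^3+1)$. On the other hand
$\sqrt{(m-1)(1-z)/z}=q(q-1)$, so $F_m(z)=mz/(q^3+1)=\epsilon$.
Theorem~\ref{Thm:Bounds}(b) therefore gives $\Lambda_m(\epsilon)\leq z$.
\end{proof}

\end{document}
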